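\documentclass[draftcls,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assump}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
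\newcommand{\bh}{\bm{h}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bone}{\bm{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Rdom}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SPEC}{\mathrm{SPEC}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}

\title{The Approximation Threshold of Symmetric Nonnegative Matrix Factorization Under the Small-Set Expansion Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algorithms for symmetric nonnegative matrix factorization (SNMF) usually come with a guarantee of stationarity, which leaves the quality of the solution open. In this paper, we ask what fraction of the best possible reduction in squared error, counted from the zero matrix, can be secured in polynomial time. For nonnegative data and factorization rank $r\to\infty$, we show that randomly thresholding the leading eigenvectors secures the fraction $(1-o(1))(e\ln r)^2/r$ in expectation. We then prove that no polynomial-time algorithm secures more than $(e\ln r)^2/r$ for any fixed $r\geq3$, assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The same threshold holds for nonsymmetric factorization. For SNMF of positive semidefinite data with entries of either sign, it becomes $(1+o(1))(\ln r)^2/r$. Without any complexity assumption, these expressions also give the exact asymptotic worst-case loss of nonnegative factorization against unconstrained low-rank approximation.
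\end{abstract}
\begin{IEEEkeywords}
Symmetric nonnegative matrix factorization, approximation algorithm, hardness of approximation, small-set expansion, hypercontractivity.
\end{IEEEkeywords}

\section{Introduction}
Nonnegative matrix factorization (NMF) approximates a data matrix $\bM$ by $\bW\bH^T$, where $\bW$ and $\bH$ are nonnegative and have $r$ columns \cite{Lee1999}. When $\bM\in\Rdom^{n\times n}$ is a symmetric matrix of pairwise similarities, it is natural to require equal factors. This gives the symmetric NMF (SNMF) problem
\begin{equation}\label{eq:snmf}
\min_{\bX\in\Rdom^{n\times r},\ \bX\geq0}\norm{\bM-\bX\bX^T}^2,
\end{equation}
a standard model for graph clustering \cite{Kuang2012}.

Many algorithms are available for \eqref{eq:snmf}, including coordinate descent \cite{Vandaele2015}, rotation of a reduced eigenvalue decomposition (EVD) \cite{Huang2014}, and splitting methods \cite{Lu2017}. Our starting point is the work of Shi, Sun, Lu, Hong and Razaviyayn \cite{Shi2016}. They seek good solutions at low cost by block successive upper-bounding minimization (BSUM), and they prove that the limit points are stationary. They also observe that the EVD-based method is fast but can return a poor solution on normalized similarity graphs. Stationarity does not rule out poor solutions either. For $\bM=\bI$, a factor with one unit column and $r-1$ zero columns is stationary, and it achieves only $1/r$ of the possible decrease of the objective. This raises the question of how good a solution \emph{any} efficient algorithm can promise.

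Existing complexity results do not answer it. Exact NMF and testing complete positivity are NP-hard \cite{Vavasis2009,Dickinson2014}. Recently, Vandaele proved strong NP-hardness of NMF and SNMF already for $r=2$ \cite{Vandaele2026}. These results concern exact or highly accurate solutions. Positive results rely on separability or allow time exponential in $r$ \cite{Arora2012}, assume a statistical model \cite{Mao2016}, or add orthogonality constraints \cite{Charikar2021}. To our knowledge, it has remained open whether a constant fraction of the optimal decrease is attainable in polynomial time.

To state the question precisely, define the \emph{gain} of an approximation $\bY$ and the optimal gain by
\begin{equation}\label{eq:gain}
G(\bY)\triangleq\norm{\bM}^2-\norm{\bM-\bY}^2=2\ip{\bM}{\bY}-\norm{\bY}^2,\qquad
\OPT_r\triangleq\max_{\bX\in\Rdom^{n\times r},\ \bX\geq0}G(\bX\bX^T).
\end{equation}
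An algorithm has \emph{ratio} $c$ on a class of matrices if its expected gain is at least $c\cdot\OPT_r$ on each of them. For NMF the ratio is defined in the same way, against the best $\bW\bH^T$. The gain is the analogue of explained variance. Up to a factor of two, $G/\OPT_r$ is also one minus the normalized error with which SNMF solvers are compared in \cite[Eq.~(18)]{Vandaele2015}, if the true optimum is the reference and $G\geq0$. The quotient of residuals is less informative. No finite bound on it is possible when $r$ is part of the input, since exact factorization is hard, while for large sparse graphs it is close to one even at $\bX=\bm0$.

Our results are as follows.
\begin{itemize}
\item We give a randomized algorithm with ratio $(1-o(1))(e\ln r)^2/r$ as $r\to\infty$ for SNMF and NMF of nonnegative matrices. For SNMF of positive semidefinite (PSD) matrices its ratio is $(1-o(1))(\ln r)^2/r$. Both bounds hold even against the best unconstrained rank-$r$ approximation, and in that form they are asymptotically tight.
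\item Under the Small-Set Expansion Hypothesis (SSEH) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, both ratios are asymptotically optimal among all polynomial-time algorithms, including the leading constants. In the nonnegative case this holds even for doubly stochastic, completely positive $\bM$. Allowing $r^a$ columns, for a fixed integer $a\geq1$, improves the ratio by at most a factor $a^2+o(1)$.
\item We also treat data with strong cluster structure. Fix $\rho\in(0,1)$, and let $\bM\geq0$ have spectral norm one and $\OPT_r\geq\rho^2r$. Our algorithm has expected gain at least $r^{2\rho/(1+\rho)-o(1)}$. Under the same two assumptions, no polynomial-time algorithm guarantees a fixed value above $r^{2\rho/(1+\rho)}$.
\end{itemize}
Some restriction on $\bM$ is necessary. For arbitrary symmetric $\bM$, deciding whether $\OPT_r>0$ amounts to deciding whether $-\bM$ fails to be copositive, which is NP-hard \cite{Murty1987}.

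Our tools come from combinatorial optimization. Gaussian thresholding was used for graph coloring \cite{KMS1998} and unique games \cite{CMM2006}. Exponents of the above form are familiar from unique games \cite{CMM2006,KKMO2007}, and a logarithmic advantage over a trivial solution is familiar from constraint satisfaction \cite{KKT2016}. The link between small-set expansion and hypercontractive norms is developed in \cite{Barak2012}. Our hard instances are symmetrized products of labelled graphs, following Raghavendra, Steurer and Tulsiani \cite{RS2010,RST2012}. The closest result there \cite[Theorem~3.5]{RST2012} compares sets that retain a fraction $1-\epsilon-o(\epsilon)$ of their edges with Gaussian noise of correlation $1-\epsilon/2$. To obtain the leading constant, we need the two parameters to agree, at correlation $1/\ln r$. We prove such a statement directly from SSEH, by a one-variable inequality and an induction.

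Section II presents the algorithm. Section III compares nonnegative and unconstrained approximation. Section IV proves the hardness results, and Section V concludes the paper.

\emph{Notations}: $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ are the Euclidean or Frobenius norm and inner product. Inequalities between matrices are entrywise, and $[\cdot]_+$ is the positive part. A matrix is completely positive if it equals $\mathbf{B}\mathbf{B}^T$ for some $\mathbf{B}\geq0$. We put $\bJ\triangleq\bone\bone^T/n$ and $[L]\triangleq\{1,\ldots,L\}$. Vectors are identified with functions on a finite set carrying the uniform probability measure $\mu$. We write $|\bx|_p\triangleq(\frac1n\sum_i|x_i|^p)^{1/p}$, and $\bone_T$ is the indicator of a set $T$.

\section{A Thresholded EVD Algorithm For SNMF}
We treat SNMF and NMF together, with $r$ at most the smaller dimension of $\bM$. For SNMF, let $\sigma_1\geq\sigma_2\geq\cdots$ be the positive parts of the eigenvalues of $\bM$, and let $\bU_k=\bV_k$ contain orthonormal eigenvectors for the $k$ largest eigenvalues. For NMF, let $\sigma_k$ be the singular values, and let $\bU_k,\bV_k$ contain the $k$ leading left and right singular vectors. In either case, dropping the sign constraints shows that every feasible gain is at most
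$$\SPEC_r\triangleq\sigma_1^2+\cdots+\sigma_r^2.$$

\subsection{Algorithm design and complexity analysis}
For $k\geq2$, let $\pi_k\triangleq(\ln k)/\sqrt k\in(0,1)$, and let $t_k$ be the level that a standard normal variable exceeds with probability $\pi_k$. Then $t_k^2\sim2\ln(1/\pi_k)\sim\ln k$. Denote the rows of $\bU_k$ and $\bV_k$ by $\bu_i^T$ and $\bv_j^T$. For $\bg\in\Rdom^k$, define the nonnegative vectors
\begin{equation}\label{eq:features}
w_i(\bg)\triangleq\frac{\norm{\bu_i}}{\pi_k}\,1\{\bg^T\bu_i>t_k\norm{\bu_i}\},\qquad
h_j(\bg)\triangleq\frac{\norm{\bv_j}}{\pi_k}\,1\{\bg^T\bv_j>t_k\norm{\bv_j}\}.
\end{equation}
The algorithm in Table I uses $r$ independent copies of these vectors as columns and tries every $k$. Each column covers about a fraction $k^{-1/2}$ of the points, so the columns overlap heavily. For SNMF we have $\bw=\bh$, and the output has the form $\bX\bX^T$ with $\bX\geq0$.

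\begin{table}[htbp]
\centering
\caption{Algorithm 1: Thresholded EVD algorithm}
\begin{tabular}{|p{5.6in}|}
\hline
\begin{itemize}
\item[0.] compute $\bU_r$ and $\bV_r$
\item[1.] if $\bM\geq0$, let $\bC_1$ be the entrywise absolute value of $\bU_1\bV_1^T$; otherwise let $\bC_1=\bx\bx^T$, where $\bx$ is the longer of $[\bV_1]_+$ and $[-\bV_1]_+$
\item[2.] \textbf{for} $k=2,\ldots,r$
\item[3.] \quad draw independent standard normal vectors $\bg_1,\ldots,\bg_r\in\Rdom^k$
\item[4.] \quad $\bC_k=\frac1r\sum_{a=1}^r\bw(\bg_a)\bh(\bg_a)^T$, stored in factored form
\item[5.] \textbf{end}
\item[6.] for each $k$, set $\bY_k=[\ip{\bM}{\bC_k}]_+\,\bC_k/\norm{\bC_k}^2$, with $\bY_k=\bm0$ if $\bC_k=\bm0$
\item[7.] return the $\bY_k$ of largest gain
\end{itemize}
\\ \hline
\end{tabular}
\end{table}

As usual, we count arithmetic operations and regard the EVD and Gaussian sampling as primitives. For an $n\times n$ matrix with $\mathrm{nnz}(\bM)$ nonzero entries, each value of $k$ costs $O(nr^2+r\,\mathrm{nnz}(\bM))$ operations after Step 0.

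\subsection{The approximation guarantees}
For standard normal variables $\xi,\xi'$ with correlation $z\in[-1,1]$, define
$$K_k(z)\triangleq\Pr(\xi>t_k,\ \xi'>t_k)/\pi_k^2.$$
Let $D_{ij}\triangleq\norm{\bu_i}\norm{\bv_j}$, and let $z_{ij}$ be the inner product of the unit vectors along $\bu_i$ and $\bv_j$. Zero rows are assigned a fixed unit vector. Then
\begin{equation}\label{eq:mean}
(\E\bC_k)_{ij}=D_{ij}K_k(z_{ij}),\quad (\bU_k\bV_k^T)_{ij}=D_{ij}z_{ij},\quad \norm{\bD}=k,\quad \norm{\bU_k\bV_k^T}=\sqrt k.
\end{equation}
The next lemma explains the constant $e$.

\begin{lemma}\label{lem:kernel}
We have $K_k(z)=\sum_{j\geq0}c_jz^j$, where $c_j\geq0$, $c_0=1$ and $\sum_jc_j=1/\pi_k$. As $k\to\infty$, $c_j\sim(\ln k)^j/j!$ for each fixed $j$, and
\begin{equation}\label{eq:line}
K_k(z)\geq(e-o(1))\,z\ln k\qquad\text{for all }z\in[-1,1],
\end{equation}
where the $o(1)$ term depends only on $k$.
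\end{lemma}
\begin{IEEEproof}
Let $\phi$ be the standard normal density and $\mathrm{He}_j$ the monic Hermite polynomials. Recall that $\E[\mathrm{He}_i(\xi)\mathrm{He}_j(\xi')]$ equals $j!\,z^j$ if $i=j$ and zero otherwise \cite[Chap.~11]{ODonnell2014}, and that $\int_t^\infty\mathrm{He}_j\phi=\mathrm{He}_{j-1}(t)\phi(t)$ for $j\geq1$. Expanding the indicator of $(t_k,\infty)$ gives the series, with $c_0=1$ and
$$c_j=\frac1{j!}\left(\frac{\phi(t_k)\mathrm{He}_{j-1}(t_k)}{\pi_k}\right)^2,\qquad j\geq1.$$
The coefficients sum to $K_k(1)=1/\pi_k$. Their asymptotics follow from $\phi(t_k)/\pi_k\sim t_k$ and $t_k^2\sim\ln k$.

For $z<0$, \eqref{eq:line} holds because $K_k\geq0$. For $z\geq0$, fix $d\geq1$ and put $e_d(y)\triangleq\sum_{j\leq d}y^j/j!$. This polynomial is convex on $y\geq0$, so
$$e_d(y)\geq e_d(1)+e_{d-1}(1)(y-1)\geq e_{d-1}(1)\,y.$$
Hence $K_k(z)\geq(1-o(1))e_d(z\ln k)\geq(1-o(1))e_{d-1}(1)z\ln k$, uniformly in $z\in[0,1]$. Since $d$ is arbitrary, \eqref{eq:line} follows.
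\end{IEEEproof}

\begin{lemma}\label{lem:moment}
For $2\leq k\leq r$,
\begin{equation}\label{eq:moment}
\E\,G(\bY_k)\geq\frac{[\ip{\bM}{\E\bC_k}]_+^2}{k^2(1+1/\ln k)^3}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $\zeta\triangleq1/(\pi_k\sqrt k)=1/\ln k$. Lemma \ref{lem:kernel} gives $|K_k(z)-1|\leq|z|/\pi_k$. By \eqref{eq:mean},
$$\norm{\E\bC_k}\leq\norm{\bD}+\norm{\bU_k\bV_k^T}/\pi_k=k(1+\zeta).$$
A single term of $\bC_k$ satisfies
$$\E\norm{\bw(\bg)\bh(\bg)^T}^2=\sum_{i,j}\frac{D_{ij}^2K_k(z_{ij})}{\pi_k^2}=\frac{\ip{\bD}{\E\bC_k}}{\pi_k^2}\leq k^3\zeta^2(1+\zeta).$$
Since $\bC_k$ averages $r\geq k$ independent terms,
$$\E\norm{\bC_k}^2\leq k^2(1+\zeta)^2+k^2\zeta^2(1+\zeta)\leq k^2(1+\zeta)^3.$$
Now $\bY_k$ is the best nonnegative multiple of $\bC_k$. Thus $\E\,G(\bY_k)\geq2t\ip{\bM}{\E\bC_k}-t^2\E\norm{\bC_k}^2$ for every constant $t\geq0$. Maximizing over $t$ proves \eqref{eq:moment}.
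\end{IEEEproof}

\begin{theorem}\label{thm:alg}
Let $\Gamma$ be the expected gain of Algorithm 1. The following bounds hold as $r\to\infty$, uniformly in $\bM$ and its dimensions.
\begin{itemize}
\item[(a)] For SNMF or NMF of $\bM\geq0$, $\ \Gamma\geq(1-o(1))\frac{(e\ln r)^2}{r}\SPEC_r$.
\item[(b)] For SNMF of a PSD matrix $\bM$, $\ \Gamma\geq(1-o(1))\frac{(\ln r)^2}{r}\SPEC_r$.
\item[(c)] Fix $\rho\in(0,1)$. If $\bM\geq0$ has spectral norm at most one and $\SPEC_r\geq\rho^2r$, then $\Gamma\geq r^{2\rho/(1+\rho)-o(1)}$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
If $\bM\geq0$, then $\norm{\bC_1}=1$ and $\ip{\bM}{\bC_1}\geq\sigma_1$. Otherwise $\bM$ is PSD, and the vector of Step 1 satisfies $\norm{\bx}^2\geq1/2$ and $\bx^T\bM\bx\geq\sigma_1\norm{\bx}^4$. In both cases $\Gamma\geq G(\bY_1)\geq\sigma_1^2/4$.

If $\bM\geq0$, then \eqref{eq:mean} and \eqref{eq:line} give
$$\ip{\bM}{\E\bC_k}\geq(e-o(1))(\ln k)\ip{\bM}{\bU_k\bV_k^T}.$$
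In case (b), each matrix with entries $D_{ij}z_{ij}^d$, $d\geq0$, is PSD by the Schur product theorem. Keeping only the linear term of the series for $K_k$ gives the same inequality with $1$ in place of $e$. Also, $\ip{\bM}{\bU_k\bV_k^T}\geq k\sigma_k$ whenever $\sigma_k>0$.

Let $c=e^2$ in case (a) and $c=1$ in case (b). By Lemma \ref{lem:moment}, for every $\epsilon\in(0,1)$ there is a $k_0$, depending only on $\epsilon$, such that $\Gamma\geq(1-\epsilon)c\,\sigma_k^2\ln^2k$ for $k_0<k\leq r$. Therefore
$$\SPEC_r\leq\Gamma\left(4k_0+\frac1{(1-\epsilon)c}\sum_{k=2}^r\frac1{\ln^2k}\right).$$
The sum is asymptotic to $r/\ln^2r$, which proves (a) and (b).

For (c), fix $\rho_0\in(0,\rho)$ and take $k=\lceil r/\ln r\rceil$. From $\rho^2r\leq k+r\sigma_k^2$ we get $\sigma_k\geq\rho_0$ for large $r$. Let $a+bz$ be the tangent line of $K_k$ at $\rho_0$. Then $b\geq0$, and
$$a=\sum_j(1-j)c_j\rho_0^j\leq1-c_2\rho_0^2<0$$
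for large $r$. The line lies below $K_k$ on $[0,1]$ by convexity, and on $[-1,0]$ because it is negative there. Since $\bD$ has rank one, $\ip{\bM}{\bD}\leq k$. Hence
$$\ip{\bM}{\E\bC_k}\geq a\ip{\bM}{\bD}+b\ip{\bM}{\bU_k\bV_k^T}\geq k(a+b\rho_0)=kK_k(\rho_0).$$
The normal density with correlation $\rho_0$ is proportional to $\exp\bigl(-\frac{(\xi+\xi')^2}{4(1+\rho_0)}-\frac{(\xi-\xi')^2}{4(1-\rho_0)}\bigr)$. Its integral over $[t_k,t_k+1]^2$ is at least $k^{-1/(1+\rho_0)-o(1)}$, so $K_k(\rho_0)\geq k^{\rho_0/(1+\rho_0)-o(1)}$. Applying Lemma \ref{lem:moment} and letting $\rho_0\uparrow\rho$ proves (c).
\end{IEEEproof}

\begin{remark}
The serial BSUM algorithms of \cite{Shi2016} never increase the objective. When started from the output of Algorithm 1, they keep the guarantees of Theorem \ref{thm:alg} at every iterate and every limit point.
\end{remark}

\section{The Price of Nonnegativity}
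We now bound the gain from above. The bound allows unequal factors with any number $s$ of columns. To cover both classes of data, we consider matrices $\bM_0-\kappa\bJ$, where $\bM_0$ is PSD and doubly stochastic and $\kappa\in\{0,1\}$. Such a matrix is always PSD, and it is nonnegative when $\kappa=0$. For $\rho\in(0,1)$, put
$$\beta_\kappa(\rho)\triangleq s^{\rho/(1+\rho)}-\kappa.$$
We call $\rho$ \emph{admissible} if $\frac{1-\rho}{1+\rho}s^{\rho/(1+\rho)}>\kappa$. This is an open condition. It always holds for $\kappa=0$. For $\kappa=1$ and $s\geq8$ it holds for all small $\rho$, because $\ln s>2$. We shall use the facts
\begin{equation}\label{eq:beta}
\frac{\beta_0(\rho)}{\rho}<e\ln s\ \text{ at }\rho=\frac1{\ln s}\ \ (s\geq3),\qquad
\lim_{\rho\downarrow0}\frac{\beta_1(\rho)}{\rho}=\ln s.
\end{equation}

\begin{lemma}\label{lem:upper}
Let $\bM=\bM_0-\kappa\bJ$ be as above, let $\rho$ be admissible, and let $\epsilon\in[0,1]$. Suppose that $\bW,\bH\in\Rdom^{n\times s}$ are nonnegative and that each of their columns $\bx$ satisfies
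\begin{equation}\label{eq:hyper}
(\bx^T\bM_0\bx/n)^{1/2}\leq|\bx|_{1+\rho}+\epsilon|\bx|_2.
\end{equation}
Then $G(\bW\bH^T)\leq(\beta_\kappa(\rho)+3\epsilon\sqrt s)^2$.
\end{lemma}
\begin{IEEEproof}
Let $\bY=\bW\bH^T=\sum_a\bw_a\bh_a^T$, which we may assume to be nonzero. Put $t\triangleq\ip{\bJ}{\bY}/\norm{\bY}\in[0,1]$. Since the columns are nonnegative,
$$n\sum_a|\bw_a|_1|\bh_a|_1=t\norm{\bY},\qquad
n\sum_a|\bw_a|_2|\bh_a|_2\leq\Bigl(s\sum_a\norm{\bw_a\bh_a^T}^2\Bigr)^{1/2}\leq\sqrt s\,\norm{\bY}.$$
Let $\alpha\triangleq2\rho/(1+\rho)$, so that $|\bx|_{1+\rho}\leq|\bx|_1^{1-\alpha}|\bx|_2^\alpha$. The Cauchy--Schwarz inequality for $\bM_0$, followed by \eqref{eq:hyper} and H\"older's inequality over $a$, gives
$$\ip{\bM_0}{\bY}\leq n\sum_a\bigl(|\bw_a|_{1+\rho}|\bh_a|_{1+\rho}+3\epsilon|\bw_a|_2|\bh_a|_2\bigr)\leq\bigl(t^{1-\alpha}s^{\alpha/2}+3\epsilon\sqrt s\bigr)\norm{\bY}.$$
By admissibility, $t^{1-\alpha}s^{\alpha/2}-\kappa t$ increases on $[0,1]$. Thus $\ip{\bM}{\bY}\leq(\beta_\kappa(\rho)+3\epsilon\sqrt s)\norm{\bY}$, and the claim follows from \eqref{eq:gain}.
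\end{IEEEproof}

\begin{theorem}\label{thm:price}
Let $r\geq1$. For $s\geq3$, there is a doubly stochastic, completely positive $\bM$ for which all nonnegative $\bW,\bH$ with $s$ columns satisfy $G(\bW\bH^T)\leq\frac{(e\ln s)^2}{r}\SPEC_r$. For $s\geq8$ and any $c>(\ln s)^2/r$, there is a nonzero PSD $\bM$ for which they all satisfy $G(\bW\bH^T)\leq c\cdot\SPEC_r$.
\end{theorem}
\begin{IEEEproof}
Let $\bT_\rho$ be the $r$-th Kronecker power of $\frac12\bigl(\begin{smallmatrix}1+\rho&1-\rho\\1-\rho&1+\rho\end{smallmatrix}\bigr)$. It is doubly stochastic, it equals $\bT_{\sqrt\rho}^2$, and it has the eigenvalue $\rho$ with multiplicity $r$. So $\bT_\rho-\kappa\bJ$ has $\SPEC_r\geq\rho^2r$. Bonami's inequality states that $|\bT_{\sqrt\rho}\,\bx|_2\leq|\bx|_{1+\rho}$ for all $\bx$ \cite[Chap.~9]{ODonnell2014}. Lemma \ref{lem:upper} with $\epsilon=0$ therefore bounds every gain by $\beta_\kappa(\rho)^2$. It remains to choose $\rho$ according to \eqref{eq:beta}.
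\end{IEEEproof}

With $s=r$, this shows that parts (a) and (b) of Theorem \ref{thm:alg} are asymptotically tight.

\section{Hardness of Approximation}
Theorem \ref{thm:price} leaves open whether an algorithm can do better when $\OPT_r$ itself is large. We exclude this under the following assumption.

\subsection{The hypothesis and the hardness results}
Consider a regular graph with vertex set $\cV$ and symmetric random walk matrix $\bP$. The fraction of the edges at a set $S$ that stay inside $S$ is $\E[\bone_S\cdot\bP\bone_S]/\mu(S)$.

\begin{assump}\label{ass:sse}
$\mathrm{NP}\not\subseteq\mathrm{BPP}$, and SSEH \cite{RS2010,RST2012} holds. That is, for every $\eta\in(0,1)$ there is a $\delta\in(0,1/2]$ such that it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item YES: some $S$ with $\mu(S)=\delta$ has $\E[\bone_S\cdot\bP\bone_S]\geq(1-\eta)\delta$.
\item NO: every $S$ with $\mu(S)=\delta$ has $\E[\bone_S\cdot\bP\bone_S]\leq\eta\delta$.
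\end{itemize}
\end{assump}
We may assume that $\delta|\cV|$ is an integer larger than any fixed constant, since other instances are easy.

\begin{theorem}\label{thm:hard}
Let Assumption \ref{ass:sse} hold. Fix $r,s\geq1$, $\kappa\in\{0,1\}$, an admissible $\rho\in(0,1)$, and $\Gamma>\beta_\kappa(\rho)^2$. Consider rational inputs $\bM=\bM_0-\kappa\bJ$, with $\bM_0$ doubly stochastic and completely positive, for which $\OPT_r\geq\rho^2r$. No randomized polynomial-time algorithm returns, on all such inputs, nonnegative $\bW,\bH$ with $s$ columns and $\E\,G(\bW\bH^T)\geq\Gamma$.
\end{theorem}

With $\kappa=0$ and $s=r$, this matches Theorem \ref{thm:alg}(c). The next statement matches parts (a) and (b).

\begin{corollary}\label{cor:ratio}
Let Assumption \ref{ass:sse} hold, fix $r$ and $s$, and consider polynomial-time algorithms that return $s$ columns and are compared with the optimum for $r$ columns. If $s\geq3$, none has a ratio above $(e\ln s)^2/r$ for SNMF or NMF of nonnegative matrices. If $s\geq8$, none has a ratio above $(\ln s)^2/r$ for SNMF of PSD matrices. In particular, for $s=r\to\infty$ the best ratios are
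$$(1+o(1))\frac{(e\ln r)^2}{r}\quad\text{and}\quad(1+o(1))\frac{(\ln r)^2}{r},\quad\text{respectively.}$$
\end{corollary}
\begin{IEEEproof}
The optimal NMF gain is at least $\OPT_r$. So an algorithm with ratio $c$ for either problem has expected gain at least $c\rho^2r$ on the inputs of Theorem \ref{thm:hard}. It follows that $c\leq\beta_\kappa(\rho)^2/(\rho^2r)$ for every admissible $\rho$. Now apply \eqref{eq:beta} and Theorem \ref{thm:alg}.
\end{IEEEproof}

The rest of this section proves Theorem \ref{thm:hard}. By continuity, we can fix rational numbers $\theta\in(0,1)$ and $\Gamma_0$, an exponent $p$, and $\epsilon\in(0,1/3)$ such that $p-1$ is admissible and
\begin{equation}\label{eq:params}
\rho<\theta^2<p-1<1,\qquad\bigl(\beta_\kappa(p-1)+9\epsilon\sqrt s\bigr)^2<\Gamma_0<\Gamma.
\end{equation}
Further constants $\ell,L,b,\gamma,\eta$ will be chosen in this order. None of them depends on $\delta$ or on the graph.

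\subsection{Construction of the similarity matrix}
For positive integers $\ell$ and $L$, put
$$\Omega\triangleq\cV\times[L],\qquad q\triangleq\lceil1/\delta\rceil,\qquad m\triangleq\ell q,\qquad R\triangleq m+q,\qquad n\triangleq|\Omega|^R.$$
Note that $1\leq q\delta\leq2$. The walk $\bA\triangleq\bP\otimes\bI$ on $\Omega$ moves the vertex and keeps its label. Its noisy version is
$$\bQ f\triangleq\theta\bA f+(1-\theta)\E f.$$
For a function $f$ on $\Omega^R$, let $\bar f$ be its average over all permutations of the $R$ coordinates. Let $\tilde f$ be the function on $\Omega^m$ obtained by averaging $\bar f$ over the last $q$ coordinates. Define $\bN$ and the $n\times n$ matrix $\bM_\star$ by
\begin{equation}\label{eq:construction}
\bN f\triangleq\bQ^{\otimes m}\tilde f,\qquad\bM_\star\triangleq|\Omega|^q\,\bN^T\bN,\qquad\text{so that}\quad\bx^T\bM_\star\bx/n=|\bN\bx|_2^2.
\end{equation}
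The matrix $\bN$ is nonnegative and preserves constants and means. Hence it does not increase $|\cdot|_2$, and $\bM_\star$ is doubly stochastic and completely positive. Since $R$ is a constant, $\bM_\star$ is computable in polynomial time.

The NO case does not control very small sets, and such sets could carry good columns. We will remove them adaptively. For a nonempty $B\subseteq\Omega^R$, let $\bPi_B$ replace the values of a function on $B$ by their average over $B$, leaving the other values unchanged. The matrix
$$\bM_B\triangleq\bPi_B\bM_\star\bPi_B$$
is again doubly stochastic and completely positive.

\subsection{The YES case}
\begin{lemma}\label{lem:yes}
There are $\ell$, $L$, $b\in(0,1/4]$ and $\eta_0>0$, depending only on $r,\rho,\theta$, with the following property. In the YES case with $\eta\leq\eta_0$, the matrix $\bM_B-\kappa\bJ$ has $\OPT_r\geq\rho^2r$ whenever $\mu(B)\leq4b$.
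\end{lemma}
\begin{IEEEproof}
Take $L\geq\max\{r,2(\ell+1)\}$. For $a\in[r]$, let $\chi_a$ be the indicator of $S\times\{a\}\subseteq\Omega$, and define
$$Z_a(\omega_1,\ldots,\omega_R)\triangleq\sum_{j=1}^R\chi_a(\omega_j).$$
This is a binomial variable with mean $\lambda\triangleq R\delta/L$, where $1/L\leq\lambda\leq2(\ell+1)/L\leq1$. Let $\bX$ have the columns $Z_a/\sqrt{\lambda n}$. Since $\E[Z_aZ_{a'}]\leq\lambda^2+\lambda\,1\{a=a'\}$,
\begin{equation}\label{eq:yesnorm}
\norm{\bX\bX^T}=\norm{\bX^T\bX}\leq\sqrt r+2r(\ell+1)/L.
\end{equation}
Next, $\bN(Z_a-\lambda)=\theta\sum_{j\leq m}\bigl((\bA\chi_a)(\omega_j)-\delta/L\bigr)$. By the Cauchy--Schwarz inequality, $|\bA\chi_a|_2\geq(1-\eta)\sqrt{\delta/L}$. Therefore
$$\frac{|\bN(Z_a-\lambda)|_2^2}{\lambda}\geq\nu\triangleq\frac{\theta^2\ell}{\ell+1}\left((1-\eta)^2-\frac1L\right),$$
and $\nu>0$ for $\eta<1/2$. The binomial moments give $\E Z_a^4\leq\lambda+7\lambda^2+6\lambda^3+\lambda^4\leq15\lambda$. Thus
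$$\frac{|Z_a-\bPi_BZ_a|_2}{\sqrt\lambda}\leq\frac{|Z_a\bone_B|_2}{\sqrt\lambda}\leq\left(\frac{15\mu(B)}{\lambda}\right)^{1/4}\leq(60bL)^{1/4}.$$
It follows that
\begin{equation}\label{eq:yesip}
\ip{\bM_B-\kappa\bJ}{\bX\bX^T}\geq\sum_{a=1}^r\frac{|\bN\bPi_B(Z_a-\lambda)|_2^2}{\lambda}\geq r\bigl[\sqrt\nu-(60bL)^{1/4}\bigr]_+^2.
\end{equation}
Choose $\ell$ large, then $L$ large, and then $b$ and $\eta_0$ small. The quotient of the right-hand sides of \eqref{eq:yesip} and \eqref{eq:yesnorm} is then as close to $\theta^2\sqrt r$ as we wish, so it exceeds $\rho\sqrt r$. The best nonnegative multiple of $\bX\bX^T$ has gain at least the square of this quotient.
\end{IEEEproof}

\subsection{The NO case}
Our aim is to show that $\bN$ nearly satisfies Bonami's inequality. We first record that one step of the walk flattens every set whose measure is comparable to $\delta$. The proof is in Appendix A.

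\begin{lemma}\label{lem:flat}
In the NO case, $\delta\leq2\eta$. Moreover, if $\Lambda\geq1$ and $T\subseteq\cV$ has $\mu(T)\leq\Lambda\delta$, then $|\bP\bone_T|_2^2\leq9\Lambda^2\eta^{1/3}\delta$.
\end{lemma}

The key step is an inequality in one variable. Small fluctuations of a function obey the Gaussian bound by a Taylor expansion. Large fluctuations live on a small set and are flattened by the walk.

\begin{lemma}\label{lem:one}
Let $\gamma\in(0,1]$. In the NO case, every $f:\Omega\to[\gamma,1]$ with $\Var(f^p)\leq4\delta$ satisfies
$$|\bQ f|_2^2\leq(1+C\eta^{1/6}\delta)\,|f|_p^2,$$
where $C$ depends only on $\theta,p,L,\gamma$.
\end{lemma}
\begin{IEEEproof}
The constants in $O(\cdot)$ below depend only on $\theta,p,L,\gamma$. Put $y\triangleq f/|f|_p-1$. Then $-1<y\leq1/\gamma$ and $\E(1+y)^p=1$. Since $|y|\leq|(1+y)^p-1|$,
\begin{equation}\label{eq:ysmall}
|y|_2^2\leq\frac{\Var(f^p)}{(\E f^p)^2}\leq\frac{4\delta}{\gamma^4}.
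\end{equation}
Let $\psi(z)\triangleq((1+z)^p-1-pz)/p$ for $z>-1$. Convexity gives $\psi\geq0$, and $(1+z)^{p-1}\leq1+(p-1)z$ gives $\psi(z)\leq z^2$. So $d\triangleq-\E y=\E\psi(y)$ satisfies $0\leq d\leq4\delta/\gamma^4$. Because $\delta\leq2\eta$, we have $d^2=O(\eta\delta)$.

Let $\tau\triangleq(p-1)/\theta^2-1>0$. On $(-1,\tau]$,
$$\psi''(z)=(p-1)(1+z)^{p-2}\geq\frac{p-1}{1+\tau}=\theta^2,$$
and hence $\psi(z)\geq\theta^2z^2/2$. Split $y=y_1+y_2$ with $y_2\triangleq y\,1\{y>\tau\}$. Then
\begin{equation}\label{eq:taylor}
\theta^2|y_1|_2^2\leq2d.
\end{equation}
Let $T$ be the projection of $\{y>\tau\}$ onto $\cV$. By \eqref{eq:ysmall}, $\mu(T)\leq4L\delta/(\gamma^4\tau^2)$. Also, $0\leq y_2\leq\gamma^{-1}\bone_{T\times[L]}$. Lemma \ref{lem:flat} therefore gives $|\bA y_2|_2=O(\eta^{1/6}\sqrt\delta)$. Using $|y_1|_2=O(\sqrt\delta)$ and \eqref{eq:taylor}, we conclude that
\begin{align*}
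\frac{|\bQ f|_2^2}{|f|_p^2}&=(1-d)^2+\theta^2\Var(\bA y)\\
&\leq1-2d+d^2+\theta^2\bigl(|y_1|_2+|\bA y_2|_2\bigr)^2\leq1+O(\eta^{1/6}\delta).
\end{align*}
This is the stated bound.
\end{IEEEproof}

Symmetrizing and then averaging over $q$ coordinates enforces the variance condition in every remaining coordinate. This allows an induction.

\begin{lemma}\label{lem:tensor}
For every $\gamma\in(0,1]$ there is an $\eta_1>0$, depending only on $\theta,p,\ell,L,\gamma$, such that in the NO case with $\eta\leq\eta_1$,
\begin{equation}\label{eq:bounded}
|\bN f|_2\leq|f|_p+3\gamma\qquad\text{for all }f:\Omega^R\to[0,1].
\end{equation}
\end{lemma}
\begin{IEEEproof}
First let $f$ take values in $[\gamma,1]$. Fix any $m-1$ of the first $m$ coordinates. Then $\bar f$ is a symmetric function of the other $q+1$ coordinates, with variance at most one. Its centered conditional expectations given one coordinate are its projections onto $q+1$ mutually orthogonal subspaces, and they have equal norms. By Bessel's inequality, the variance of $\tilde f$ in its one free coordinate is at most $1/(q+1)\leq\delta$. As $z\mapsto z^p$ is $2$-Lipschitz on $[0,1]$, the corresponding variance of $\tilde f^p$ is at most $4\delta$.

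For $0\leq j\leq m$, define
$$f_j(\omega_1,\ldots,\omega_j)\triangleq\bigl(\E[\tilde f^p\mid\omega_1,\ldots,\omega_j]\bigr)^{1/p}\in[\gamma,1].$$
Variance is a convex functional. So for $j\geq1$ and every fixed $\omega_{<j}$, the function $f_j(\omega_{<j},\cdot)$ satisfies the hypothesis of Lemma \ref{lem:one}. Its $p$-norm is $f_{j-1}(\omega_{<j})$.

Let $(\omega_j,\omega_j')$, $j\leq m$, be independent pairs, each obtained by taking two independent $\bQ$-steps from a common uniform point of $\Omega$. Then $\E[g(\omega_j)g'(\omega_j')]=\E[\bQ g\cdot\bQ g']$ for all functions $g,g'$. Conditioning on the first $j-1$ pairs and applying the Cauchy--Schwarz inequality and Lemma \ref{lem:one}, we obtain
$$\E[f_j(\omega_{\leq j})f_j(\omega'_{\leq j})]\leq(1+C\eta^{1/6}\delta)\,\E[f_{j-1}(\omega_{<j})f_{j-1}(\omega'_{<j})].$$
For $j=m$ the left-hand side is $|\bN f|_2^2$. Moreover, $f_0=|\tilde f|_p\leq|f|_p$ and $m\delta\leq2\ell$. Hence
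$$|\bN f|_2\leq\exp(C\ell\eta^{1/6})|f|_p\leq(1+\gamma)|f|_p$$
for small enough $\eta$. For a general $f$ with values in $[0,1]$, apply this to $\max(f,\gamma)$. Since $\bN\geq0$, we get $|\bN f|_2\leq(1+\gamma)(|f|_p+\gamma)\leq|f|_p+3\gamma$.
\end{IEEEproof}

The entries of a column need not be bounded by a constant multiple of its norm. The next lemma, proved in Appendix B, confines this difficulty to a single small set.

\begin{lemma}\label{lem:exceptional}
For every $b^*>0$ there is a $\gamma\in(0,1]$, depending only on $p,\epsilon,b^*$, such that \eqref{eq:bounded} implies the following. There is a set $B^*\subseteq\Omega^R$ with $\mu(B^*)\leq b^*$ and
\begin{equation}\label{eq:exceptional}
|\bN\bx|_2\leq|\bx|_p+\epsilon|\bx|_2+|\bx\bone_{B^*}|_2\qquad\text{for all }\bx\geq0.
\end{equation}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:hard}}
Suppose that an algorithm as in the theorem exists. We enforce its time bound on all inputs and replace infeasible outputs by zero. Take $\ell,L,b,\eta_0$ from Lemma \ref{lem:yes}. Take $\gamma$ from Lemma \ref{lem:exceptional} with $b^*\triangleq\epsilon^2b/(2s)$, and then $\eta_1$ from Lemma \ref{lem:tensor}. Fix $\eta\in(0,1)$ with $\eta\leq\min(\eta_0,\eta_1)$, and let $\delta$ be given by Assumption \ref{ass:sse}.

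Given a graph, construct $\bM_\star$ and set $n_0\triangleq\lceil bn\rceil\leq2bn$. Start with any set $B$ of $n_0$ indices and with counters $c_i=0$, $i\in\Omega^R$. Perform $n_0$ rounds of the following steps.
\begin{enumerate}
\item Run the algorithm $n^2$ times on $\bM_B-\kappa\bJ$, and keep the pair $\bW,\bH$ of largest gain. If this gain is at most $\Gamma_0$, answer NO and stop.
\item For each nonzero column $\bx$ of $\bW$ or $\bH$ and each $i\notin B$, add $x_i^2/(2s\norm{\bx}^2)$ to $c_i$.
\item Add to $B$ every index with $c_i\geq1$.
\end{enumerate}
If all rounds are completed, answer YES. The procedure takes polynomial time. Each round adds at most one to the sum of the counters. Hence $n_0\leq|B|\leq2n_0\leq4bn$ throughout, and every counter stays below two.

\emph{The YES case.} By Lemma \ref{lem:yes}, every call has expected gain at least $\Gamma$. Its gain never exceeds $\norm{\bM_B-\kappa\bJ}^2\leq n$, so it exceeds $\Gamma_0$ with probability at least $(\Gamma-\Gamma_0)/n$. The procedure therefore answers YES with probability at least $1-n\exp(-(\Gamma-\Gamma_0)n)$.

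\emph{The NO case.} Let $B^*$ be the set of Lemma \ref{lem:exceptional}, so that $|B^*|\leq\epsilon^2n_0/(2s)$. Consider a round that reaches Step 2. By \eqref{eq:params} and Lemma \ref{lem:upper}, applied to $\bM_0=\bM_B$ with parameters $p-1$ and $3\epsilon$, some column $\bx$ satisfies
$$|\bN\bPi_B\bx|_2>|\bx|_p+3\epsilon|\bx|_2.$$
Put $\by\triangleq\bPi_B\bx$. Averaging increases neither norm, so \eqref{eq:exceptional} gives $|\by\bone_{B^*}|_2>2\epsilon|\bx|_2$. Since $\by$ is constant on $B$,
$$|\by\bone_{B^*\cap B}|_2^2\leq\frac{|B^*|}{|B|}\,|\by|_2^2\leq\epsilon^2|\bx|_2^2.$$
Outside $B$ we have $\by=\bx$. Thus $|\bx\bone_{B^*\setminus B}|_2^2>3\epsilon^2|\bx|_2^2$, and the round adds more than $3\epsilon^2/(2s)$ to $\sum_{i\in B^*}c_i$. But this sum never exceeds $2|B^*|\leq\epsilon^2n_0/s$. So fewer than $n_0$ rounds reach Step 2, and the answer is always NO.

We have solved an NP-hard problem in randomized polynomial time, contrary to Assumption \ref{ass:sse}. \hfill$\blacksquare$

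\section{Conclusions}
We have determined, asymptotically in $r$, the fraction of the unconstrained rank-$r$ gain that nonnegative factors can always retain. It is $(e\ln r)^2/r$ for SNMF and NMF of nonnegative data, and $(\ln r)^2/r$ for SNMF of PSD data. One truncated decomposition followed by random thresholding attains these fractions. Under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time method has an asymptotically better worst-case guarantee, even against the nonnegative optimum. This covers block coordinate methods with any efficient initialization and update order, when they are run for polynomially many iterations.

The results are worst-case statements, and the $o(1)$ terms decay slowly. We make no claim about practical performance at small $r$. Theorem \ref{thm:hard} also does not assert that the hard inputs have nearly exact factorizations. The approximability of such inputs, and a proof of the threshold without SSEH, are not settled here.

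\appendices
\section{Proof of Lemma \ref{lem:flat}}
We first show that, for $\Lambda'\geq1$ and $U\subseteq\cV$,
\begin{equation}\label{eq:larger}
\mu(U)\leq\Lambda'\delta\quad\Longrightarrow\quad\E[\bone_U\cdot\bP\bone_U]\leq2\Lambda'^2\eta\delta.
\end{equation}
If $\mu(U)\leq\delta$, enlarge $U$ to measure $\delta$. Otherwise, let $S$ be a uniformly random subset of $U$ of size $h\triangleq\delta|\cV|\geq2$. Any two vertices of $U$, equal or not, both belong to $S$ with probability at least $h(h-1)/|U|^2\geq1/(2\Lambda'^2)$. Averaging the NO condition over $S$ proves \eqref{eq:larger}. Taking $U=\cV$ and $\Lambda'=1/\delta$ gives $\delta\leq2\eta$.

Now let $t\triangleq\eta^{1/3}$ and $U\triangleq T\cup\{\bP\bone_T>t\}$. By Markov's inequality, $\mu(U)\leq2\Lambda\delta/t$. Since $0\leq\bP\bone_T\leq1$, \eqref{eq:larger} yields
$$|\bP\bone_T|_2^2\leq t\mu(T)+\E[\bone_U\cdot\bP\bone_U]\leq\Lambda t\delta+8\Lambda^2\eta\delta/t^2\leq9\Lambda^2\eta^{1/3}\delta.$$

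\section{Proof of Lemma \ref{lem:exceptional}}
Choose $\xi>0$ with $(2\xi)^{1/4}=\epsilon/2$. Since $p<2$, we can choose $\mu_0\in(0,b^*]$ with $2\mu_0^{2/p-1}\leq\xi/2$. Put $h\triangleq\sqrt{2/\mu_0}$, and take $\gamma$ so small that $36\gamma^2/\xi\leq\mu_0/2$ and $3h\gamma\leq\epsilon/2$.

Call a set $T$ \emph{sticky} if $\mu(T)\leq\mu_0$ and $|\bN\bone_T|_2^2\geq\xi\mu(T)$. By \eqref{eq:bounded}, a sticky set satisfies
$$\xi\mu(T)\leq2\mu(T)^{2/p}+18\gamma^2\leq\xi\mu(T)/2+18\gamma^2,$$
and hence $\mu(T)\leq\mu_0/2$. Because $\bN\geq0$, the union of two disjoint sticky sets is then sticky. The empty set is sticky, so we may take a maximal sticky set $B^*$. By maximality,
\begin{equation}\label{eq:notsticky}
|\bN\bone_T|_2^2\leq\xi\mu(T)\qquad\text{whenever }T\cap B^*=\emptyset\text{ and }\mu(T)\leq\mu_0.
\end{equation}

Let $\bx\geq0$ with $|\bx|_2=1$. Write $\bx=\bx\bone_{B^*}+\bx'+\by$, where $\by$ holds the entries outside $B^*$ that exceed $h$. Since $0\leq\bx'\leq h$, applying \eqref{eq:bounded} to $\bx'/h$ gives $|\bN\bx'|_2\leq|\bx|_p+\epsilon/2$.

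The support of $\by$ has measure at most $h^{-2}\leq\mu_0$ and avoids $B^*$. Draw a pair $(i,j)$ with probability $(\bM_\star)_{ij}/n$. Both marginals are uniform. By \eqref{eq:notsticky},
$$\E\min(y_i,y_j)^2=\int_0^\infty|\bN\bone_{\{\by^2>t\}}|_2^2\,dt\leq\xi,\qquad\text{while}\qquad\E\max(y_i,y_j)^2\leq2.$$
The Cauchy--Schwarz inequality gives $|\bN\by|_2^2=\E[y_iy_j]\leq\sqrt{2\xi}$, that is, $|\bN\by|_2\leq\epsilon/2$. Finally, $|\bN(\bx\bone_{B^*})|_2\leq|\bx\bone_{B^*}|_2$. Adding the three bounds proves \eqref{eq:exceptional}.

\end{document}
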